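\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Doubly Robust Estimation with Partial Interference When Both Working Models Are Wrong: A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference, an outcome may depend on the treatments and covariates of all $N$ members of a group. Existing doubly robust (DR) estimators of direct and spillover effects require a correct parametric model, or nonparametric convergence rates which become harder to attain as $N$ grows. In this paper a DR estimator is constructed which attains the nonparametric efficiency bound whichever working model is correct, and which remains efficient when both are wrong provided
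\[
s+\min(t,\ \nu+t/N)>d/2 .
\]
Here treatments are conditionally independent, $d$ is the number of covariates per individual, and $s$, $t$ and $\nu$ are the H\"older smoothness of the individual propensity scores, the group outcome regression and the copula density linking the members' covariates. If the inequality is reversed, no estimator attains the parametric rate uniformly. For $\nu\ge t$ the threshold is $s+t>d/2$ at every group size, the same as without interference, although interference within groups is unrestricted. For mixed effects logistic propensity scores with an unknown random effect distribution, $s+t/N>d/2$ is shown to suffice under any covariate distribution.
\end{abstract}

\section{Introduction}

Vaccinating one person can protect another, and a subsidy to one household can change the behavior of its neighbors. Such interference is tractable when it is confined to known groups, a condition called partial interference (Sobel, 2006). Direct, indirect, total and overall effects for this setting were studied by Hudgens and Halloran (2008), and Tchetgen Tchetgen and VanderWeele (2012) estimated them from observational data by inverse probability weighting.

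Liu et al.\ (2019) introduced doubly robust (DR) estimators of these effects. Their main result is asymptotic normality, as the number of groups $k$ grows, when either a parametric propensity model or a parametric outcome model is correct. Park and Kang (2022) derived the efficiency bound and established local efficiency, that is, efficiency when both models are correct. Park and Kang (2022) and Lee et al.\ (2025) also allowed nonparametric fits whose errors have product $o_p(k^{-1/2})$. This condition is demanding, because in a group of $N$ members with $d$ covariates each, the outcome regression is a function of $Nd$ variables. Suppose it has smoothness $t$, and each member's propensity score has smoothness $s$ in that member's own covariates. At the optimal rates of Stone (1982), the product condition reads $st>Nd^2/4$.

More is known without interference. There the parametric rate requires $s+t\ge d/2$ (Robins et al., 2009), and higher order influence functions give efficiency whenever $s+t>d/2$, however rough the covariate density (Liu et al., 2017). Related gains come from undersmoothing on separate subsamples (Newey and Robins, 2018; McClean et al., 2024) and from sieve imputation (Han and Ding, 2026). Other work weakens the product condition for general learners by calibration or balancing (van der Laan et al., 2024; Gu et al., 2026). If groups are treated as the units, the H\"older condition of Liu et al.\ (2017) becomes $s+t>Nd/2$, so the required smoothness again grows with $N$.

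In this paper it is shown that this growth can be avoided, and the circumstances in which it can be avoided are determined. The threshold is $s+\min(t,\nu+t/N)>d/2$, where $\nu$ measures the smoothness of the dependence among the members' covariates. Section \ref{sec:notation} sets out the notation and estimands, and Section \ref{sec:nuisance} describes estimators of the weights and the outcome regression. Section \ref{sec:dr} presents the DR estimators. Section \ref{sec:lower} shows that the threshold is sharp, and Section \ref{sec:discussion} discusses what remains open. All proofs are in the Appendix.

\section{Notation, Assumptions and Estimands}\label{sec:notation}

Let $O_i=(X_i,A_i,Y_i)$, $i=1,\ldots,k$, be independent copies of $O=(X,A,Y)$. Member $j$ of a group has covariates $X_j\in[0,1)^d$, a binary treatment $A_j$ and potential outcomes $Y_j(a)$, $a\in\{0,1\}^N$. Real covariates can be brought to this range by a monotone transformation. The size $N$ is regarded as part of $X$ and has a known upper bound $\bar N$. Assume causal consistency and conditional exchangeability, and write $f(a|x)=\Pr(A=a|X=x)$. Assume throughout that, for a constant $L$,
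\begin{equation}\label{eq:bounded}
f(a|X)\ge 1/L\quad\text{for all }a,\qquad E(Y_j^2|A,X)\le L\quad\text{for all }j .
\end{equation}
Bounds of this kind are usual in the nonparametric literature (Lee et al., 2025). They take the place of positivity and the unspecified regularity conditions in Liu et al.\ (2019).

Let $\pi(\cdot;\alpha)$ be the law of independent Bernoulli($\alpha$) treatments. The mean outcomes under this policy are
\[
\mu_{a\alpha}=E\Big\{\frac1N\sum_j\sum_{a_{-j}}Y_j(a,a_{-j})\pi(a_{-j};\alpha)\Big\},\qquad
\mu_\alpha=E\Big\{\frac1N\sum_j\sum_{a}Y_j(a)\pi(a;\alpha)\Big\}.
\]
The direct, indirect, total and overall effects are $\mu_{1\alpha}-\mu_{0\alpha}$, $\mu_{0\alpha_1}-\mu_{0\alpha_0}$, $\mu_{1\alpha_1}-\mu_{0\alpha_0}$ and $\mu_{\alpha_1}-\mu_{\alpha_0}$. Each has the form $\psi=E\sum_a\sum_jc_j(a)Y_j(a)$ with known coefficients, and $q(a)=\sum_j|c_j(a)|$ satisfies $\sum_aq(a)\le2$. For the direct effect, $c_j(a)=(2a_j-1)\pi(a_{-j};\alpha)/N$.

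Fix one such effect. Put $Z=(A,X)$ and $W=\sum_jc_j(A)Y_j/q(A)$, with $0/0=0$, and define
\[
m(z)=E(W|Z=z),\qquad \omega(a,x)=\frac{q(a)}{f(a|x)},\qquad \cL u(x)=\sum_aq(a)u(a,x).
\]
Then $\psi=E\,\cL m(X)$, and $\cL u(X)=E\{\omega(Z)u(Z)|X\}$ for every $u$. The efficient influence function in the nonparametric model is
\[
\varphi(O)=\cL m(X)+\omega(Z)\{W-m(Z)\}-\psi
\]
(Park and Kang, 2022; Lee et al., 2025, Theorem 1). Let $\sigma^2=E\varphi^2$. An estimator $\hat\psi$ with variance estimator $\hat\sigma^2$ will be called \emph{efficient} if
\[
k^{1/2}(\hat\psi-\psi)=k^{-1/2}\sum_{i=1}^k\varphi(O_i)+o_p(1),\qquad \hat\sigma^2\to\sigma^2\text{ in probability}.
\]
In that case $k^{1/2}(\hat\psi-\psi)$ converges in distribution to $N(0,\sigma^2)$, and Wald intervals are asymptotically valid if $\sigma>0$.

The norm and inner product of $L^2$ under the law of $Z$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. A function is $s$-H\"older if its derivatives up to order $\lceil s\rceil-1$ are bounded and those of highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$. For $s=0$ this means bounded and measurable. The letters $c$ and $C$ without subscripts denote positive constants which do not depend on $k$.

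\section{Weighting and Regression Estimators}\label{sec:nuisance}

Let $K$ be a measurable positive semidefinite kernel with $K(z,z)\le1$ and a separable reproducing kernel Hilbert space $\cH$. Write $K_z=K(z,\cdot)$. Given $n$ groups, start from $m_0=\omega_0=0$ and pass once through the data:
\begin{align}
m_i&=m_{i-1}+\{W_i-m_{i-1}(Z_i)\}K_{Z_i},\label{eq:mrec}\\
\omega_i&=\omega_{i-1}+\sum_aq(a)K_{(a,X_i)}-\omega_{i-1}(Z_i)K_{Z_i}.\label{eq:wrec}
\end{align}
Define $\hat m=n^{-1}\sum_{i=0}^{n-1}m_i$ and $\hat\omega=n^{-1}\sum_{i=0}^{n-1}\omega_i$. The first is the averaged least mean squares estimator (Bach and Moulines, 2013; Dieuleveut and Bach, 2016). The second applies the same algorithm to the least squares criterion for inverse probability weights used by Chernozhukov et al.\ (2022).

The operator $Tu=E\{u(Z)K_Z\}$ on $L^2$ has eigenvalues $\lambda_l\ge0$ with $\sum_l\lambda_l\le1$. Define
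\[
D_n(u)=\inf_{h\in\cH}\big(\|u-h\|^2+\|h\|_\cH^2/n\big)^{1/2},\qquad v_n=\sum_l\min(\lambda_l,1/n).
\]
Thus $D_n$ is a seminorm, bounded by $\|\cdot\|$, which measures approximation error only.

\begin{lemma}\label{lem:sgd}
Let $(\hat g,g)$ be $(\hat m,m)$ or $(\hat\omega,\omega)$. Then $\hat g-g=B+U$, where for every fixed $u\in L^2$
\begin{enumerate}
\item[(i)] $E\|B\|^2\le4D_n(g)^2$ and $E\ip{B}{u}^2\le32D_n(g)^2D_n(u)^2$;
\item[(ii)] $\sup_zEU(z)^2\le C$, $\ E\ip{U}{u}^2\le C\|u\|^2/n$ and $E\|U\|^2\le Cv_n$.
\end{enumerate}
The constant depends only on $L$.
\end{lemma}

The noise $U$ may vanish very slowly, but its average against any fixed function is of order $n^{-1/2}$. Only the approximation errors $B$ can therefore bias a DR estimator at that order.

The following kernel will be used. Let $p(y)$ be the vector of monomials in $y\in[0,1)^d$ of degree at most $2\bar Nd$, divided by the square root of their number. For a single member put
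\[
K^0\{(a,x),(a',x')\}=1(a=a')\sum_{l\ge0}\frac{1(x\sim_lx')}{(l+1)(l+2)}\,p(2^lx\bmod1)^Tp(2^lx'\bmod1),
\]
where $x\sim_lx'$ means that the two points share a dyadic cube of side $2^{-l}$. For groups, let $K^*$ be the product of $K^0$ over members when the sizes agree, and zero otherwise. Its Hilbert space contains the indicators of all dyadic boxes, so it is dense in $L^2$ for every law of $Z$. A star marks quantities computed from $K^*$.

\section{Doubly Robust Estimators}\label{sec:dr}

Both basic estimators below average the bias corrected score of Liu et al.\ (2019),
\begin{equation}\label{eq:score}
\cL\hat m(X)+\hat\omega(Z)\{W-\hat m(Z)\}.
\end{equation}
As in Newey and Robins (2018), the groups are divided into folds of equal size $n$, discarding any remainder. Each nuisance function is fitted on its own fold, and \eqref{eq:score} is evaluated on a further fold. The roles of the folds are then rotated cyclically. The estimate is the mean of all resulting scores, and $\hat\sigma^2$ is their sample variance. Averages over an evaluation fold are written $\Pn$.

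\subsection{Estimation with kernel weights}

Use four folds. On the first, fit any fixed number $R$ of pilot functions $\tilde u_1,\ldots,\tilde u_R$, assumed to be bounded by $L$. These would usually include the weights $\tilde\omega$ and the regression $\tilde m$ implied by the two working models. Set
\begin{equation}\label{eq:kernel}
K(z,z')=\frac1{R+1}\Big\{K^*(z,z')+\sum_{r=1}^R\frac{\tilde u_r(z)\tilde u_r(z')}{\max(1,\|\tilde u_r\|_\infty^2)}\Big\}.
\end{equation}
Run \eqref{eq:mrec} on the second fold and \eqref{eq:wrec} on the third, and evaluate \eqref{eq:score} on the fourth. Denote the resulting estimator by $\hat\psi^{\rm ker}$.

\begin{proposition}\label{prop:ker}
For the kernel \eqref{eq:kernel}, $\epsilon_n=D_n(\omega)+D_n(m)+v_n^{1/2}$ is bounded by a nonrandom sequence tending to zero, and the estimate $\hat\psi_1$ from one rotation satisfies
\begin{equation}\label{eq:oracle}
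E\big(|\hat\psi_1-\psi-\Pn\varphi|\ \big|\ \text{pilots}\big)\le4D_n(\omega)D_n(m)+C\epsilon_nn^{-1/2}.
\end{equation}
If $D_n(\omega)D_n(m)=o_p(k^{-1/2})$, then $\hat\psi^{\rm ker}$ is efficient. This holds under any one of the following conditions.
\begin{enumerate}
\item[(a)] Some pilot is within $O_p(k^{-1/2})$ of $\omega$ or of $m$ in $L^2$.
\item[(b)] Two of the pilots satisfy $\|\tilde\omega-\omega\|\,\|\tilde m-m\|=o_p(k^{-1/2})$.
\item[(c)] $\omega\in (T^*)^{r_1/2}L^2$ and $m\in (T^*)^{r_2/2}L^2$, where $r_1,r_2\in[0,1]$ and $r_1+r_2\ge1$.
\item[(d)] $f(a|x)=F_a\{g_1(x_1),\ldots,g_N(x_N)\}$, where each $F_a$ is infinitely differentiable and each $g_j$ is $s$-H\"older; each $m(a,\cdot)$ is $t$-H\"older; and $s,t\ge0$ satisfy $s+t/\bar N>d/2$.
\end{enumerate}
\end{proposition}

No assumption is made on the covariate distribution. Condition (a) holds when one regular parametric working model is correct, which is the hypothesis of Liu et al.\ (2019). The limiting variance is now $\sigma^2$ whichever model is correct, and there may be several candidate models, as in Han and Wang (2013). Condition (b) is the product condition of Park and Kang (2022) and Lee et al.\ (2025). Condition (c) interpolates between the two halves of double robustness. Its endpoint $r_2=1$, $r_1=0$ is the setting of Hirshberg et al.\ (2019).

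Condition (d) includes the mixed effects model
\[
\operatorname{logit}\Pr(A_j=1|X,b)=g_j(X_j)+b ,
\]
with treatments independent given $(X,b)$ and $b$ independent of $X$. Neither the $g_j$ nor the distribution of $b$ need be specified.

\subsection{Estimation with product weights}

The condition in (d) still deteriorates with group size. The next estimator removes this dependence. Let all groups have size $N\ge2$. For $s,t>0$ and $\nu\ge0$, let $\cP(s,t,\nu)$ be the set of laws satisfying \eqref{eq:bounded} and the following, with all H\"older norms at most $L$.
\begin{enumerate}
\item[(S1)] $f(a|x)=\prod_je_j(a_j|x_j)$, and each $e_j(1|\cdot)$ is $s$-H\"older on $[0,1)^d$.
\item[(S2)] Each $m(a,\cdot)$ is $t$-H\"older on $[0,1)^{Nd}$.
\item[(S3)] $X$ has density $r(x)\prod_jp_j(x_j)$, where $p_j$ is the marginal density of $X_j$. The functions $r$ and $p_j$ take values in $[1/L,L]$, and $r$ is $\nu$-H\"older.
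\end{enumerate}
Condition (S1) is the specification used in the applications of Lee et al.\ (2025). Condition (S2) permits arbitrary dependence on the treatment vector and interactions of every order among the members' covariates. The marginal densities may be rough. Independent covariates satisfy the condition on $r$ for every $\nu$.

Use $N+2$ folds. On fold $j\le N$, run \eqref{eq:wrec} on the data of member $j$ alone, with kernel $K^0$ and $q\equiv1$. This gives an estimator $\hat w_j$ of $w_j=1/e_j$. Put
\[
\hat\omega(a,x)=q(a)\prod_{j=1}^N\hat w_j(a_j,x_j).
\]
Let $J$ be the largest integer with $2^{JNd}\le n/\log^2n$. On fold $N+1$, for each $a$ and each dyadic cube of side $2^{-J}$ in $[0,1)^{Nd}$, fit a polynomial of degree $Nd$ to $W$ by least squares, using a generalized inverse if necessary. These fits define $\hat m$. Evaluate \eqref{eq:score} on the last fold, and denote the resulting estimator by $\hat\psi^{\rm prod}$. It does not depend on $s$, $t$, $\nu$ or $L$. Define
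\begin{equation}\label{eq:theta}
\theta=\{s+\min(t,\ \nu+t/N)\}/d .
\end{equation}

\begin{proposition}\label{prop:prod}
Uniformly over $\cP(s,t,\nu)$,
\[
\hat\psi^{\rm prod}-\psi=k^{-1}\sum_{i=1}^k\varphi(O_i)+o_p(k^{-1/2})+O_p\{k^{-\theta}(\log k)^C\}.
\]
If $\theta>1/2$, then $\hat\psi^{\rm prod}$ is efficient. In particular, when $\nu\ge t(1-1/N)$ it is efficient whenever $s+t>d/2$.
\end{proposition}

To see why $N$ can drop out, write the error of the product weight as a sum of $N$ terms, each containing the error of one $\hat w_j$. In the $j$th term the other members can be held fixed. The error of $\hat w_j$ is then integrated against a section of $(\hat m-m)r$, which is a function of only $d$ variables. Up to noise, its approximation error has two sources. The roughness of $m$ contributes $k^{-t/d}$. The roughness of $r$ contributes $k^{-\nu/d}$ times the size $k^{-t/(Nd)}$ of the regression bias. Multiplying by the approximation error $k^{-s/d}$ of $w_j$ gives \eqref{eq:theta}.

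For example, let $d=3$ and suppose the $e_j$, $m$ and $r$ are Lipschitz. Then $\hat\psi^{\rm prod}$ is efficient for every $N$. The conditions $st>Nd^2/4$ and $s+t>Nd/2$ both fail for every $N\ge2$.

\subsection{A combined estimator}

The two guarantees can be obtained from one estimator by a specification test of the type introduced by Bierens (1982). Suppose the pilots $\tilde\omega$ and $\tilde m$ come from parametric working models and are within $O_p(k^{-1/2})$ in $L^2$ of fixed limits. A model is correct if its limit is the true function. On a fold not used to fit the pilots, compute
\[
S_1=\Big\|\Pn\Big\{\sum_aq(a)K^*_{(a,X)}-\tilde\omega(Z)K^*_Z\Big\}\Big\|_{\cH^*},\qquad
S_2=\big\|\Pn[\{W-\tilde m(Z)\}K^*_Z]\big\|_{\cH^*}.
\]
Let $\hat\psi^{\rm DR}$ equal $\hat\psi^{\rm ker}$ if $\min(S_1,S_2)\le n^{-1/4}$ and $\hat\psi^{\rm prod}$ otherwise, and select $\hat\sigma^2$ in the same way.

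\begin{proposition}\label{prop:comb}
The estimator $\hat\psi^{\rm DR}$ is efficient if the propensity model is correct, or the outcome model is correct, or the law of the data belongs to some $\cP(s,t,\nu)$ with $s+\min(t,\nu+t/N)>d/2$.
\end{proposition}

This statement concerns a fixed law. Unlike the expansion in Proposition \ref{prop:prod}, it is not claimed to be uniform.

\section{Sharpness of the Threshold}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $N\ge2$, let the coefficients $c_j(a)$ be not all zero, and let $L$ be sufficiently large. If $\theta<1/2$, there is $c>0$ such that, for all large $k$,
\[
\inf_{\hat\psi}\ \sup_{P\in\cP(s,t,\nu)}P\big\{|\hat\psi-\psi(P)|\ge ck^{-2\theta/(1+2\theta)}\big\}\ge1/5 .
\]
Since $2\theta/(1+2\theta)<1/2$, no estimator is uniformly $k^{1/2}$-consistent over $\cP(s,t,\nu)$.
\end{proposition}

When the minimum in \eqref{eq:theta} equals $t$, this is essentially the bound of Robins et al.\ (2009). The other case is specific to grouped data. Its construction perturbs one member's propensity score on a fine grid and the group regression on a coarse grid, and correlates the two through the covariate law. The case $\nu=0$ shows that the inequality in Proposition \ref{prop:ker}(d) is also sharp in this minimax sense.

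Propositions \ref{prop:prod} and \ref{prop:lower} reveal a difference from the theory without interference, where the smoothness of the covariate density does not affect the threshold (Liu et al., 2017). In the Lipschitz example with $d=3$ and $N\ge3$, the parametric rate is attainable if $r$ is Lipschitz and unattainable if $r$ is only known to be bounded above and below.

\section{Discussion}\label{sec:discussion}

The estimators above retain double robustness, attain the nonparametric efficiency bound under either working model, and remain efficient down to a sharp smoothness threshold when both models fail. For conditionally independent treatments, unrestricted interference does not by itself raise that threshold. It rises only when the dependence among members' covariates is rough.

Several questions are not settled here. At $\theta=1/2$, Proposition \ref{prop:prod} gives the parametric rate only up to logarithms, and for $\theta<1/2$ the upper and lower rates differ. With a random intercept and smooth covariate dependence, the sufficient condition $s+t/N>d/2$ may be improvable. Group size is bounded throughout, and although it can disappear from the threshold, the constants and $\sigma^2$ may grow exponentially with it. Finite sample performance has not been examined.

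\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems} 26.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks} 7, 604--619.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90, 967--1027.

Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44, 1363--1399.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

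Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{J. Amer. Statist. Assoc.} 103, 832--842.

Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P. and Sidford, A. (2018). Parallelizing stochastic gradient descent for least squares regression. \emph{J. Mach. Learn. Res.} 18(223), 1--42.

Lee, C., Zeng, D. and Hudgens, M. G. (2025). Efficient nonparametric estimation of stochastic policy effects with clustered interference. \emph{J. Amer. Statist. Assoc.} 120. arXiv:2212.10959.

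Liu, L., Hudgens, M. G., Saul, B., Clemens, J. D., Ali, M. and Emch, M. E. (2019). Doubly robust estimation in observational studies with partial interference. \emph{Stat} 8, e214. arXiv:1806.07422.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. \emph{Biometrika} 109, 1015--1031.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

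Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4, 240--243.

Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? \emph{J. Amer. Statist. Assoc.} 101, 1398--1407.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Stat. Methods Med. Res.} 21, 55--75.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\par}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:sgd}}

The splitting into $B$ and $U$ and the covariance induction follow the usual analysis of least mean squares (Bach and Moulines, 2013; Jain et al., 2018). The potential argument for $B$ is that of Cesa-Bianchi et al.\ (1996).

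Let $\xi_i=\{W_i-m(Z_i)\}K_{Z_i}$ if $g=m$, and $\xi_i=\sum_aq(a)K_{(a,X_i)}-\omega(Z_i)K_{Z_i}$ if $g=\omega$. By \eqref{eq:bounded} and the identity $\cL h=E(\omega h|X)$, in both cases
\[
E\xi_i=0,\qquad E\ip{\xi_i}{h}_\cH^2\le C_0\|h\|^2\quad(h\in\cH),
\]
with $C_0=4L^2$. The error of the $i$th iterate is $B_i+U_i$, where $B_0=-g$, $U_0=0$ and
\[
B_i=B_{i-1}-B_{i-1}(Z_i)K_{Z_i},\qquad U_i=U_{i-1}-U_{i-1}(Z_i)K_{Z_i}+\xi_i .
\]
Let $B$ and $U$ be the averages over $i=0,\ldots,n-1$.

(i) Fix $h\in\cH$, and put $\rho=g-h$ and $G_i=B_i+\rho\in\cH$. Since $K(z,z)\le1$,
\begin{align*}
\|G_i\|_\cH^2&\le\|G_{i-1}\|_\cH^2-B_{i-1}(Z_i)^2-2B_{i-1}(Z_i)\rho(Z_i)\\
&\le\|G_{i-1}\|_\cH^2-\tfrac12B_{i-1}(Z_i)^2+2\rho(Z_i)^2 .
\end{align*}
Summing gives $E\|G_n\|_\cH^2+\frac12\sum_{i<n}E\|B_i\|^2\le\|h\|_\cH^2+2n\|\rho\|^2$. As $G_0=-h$ and $B_0-B_n=G_0-G_n$, minimizing over $h$ yields
\begin{equation}\label{eq:regret}
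\sum_{i<n}E\|B_i\|^2\le4nD_n(g)^2,\qquad E\|B_0-B_n\|_\cH^2\le4nD_n(g)^2 .
\end{equation}
The first claim follows by convexity. For any $h\in\cH$,
\[
n\ip{B}{h}=\ip{B_0-B_n}{h}_\cH-\sum_{i=1}^n\{B_{i-1}(Z_i)h(Z_i)-\ip{B_{i-1}}{h}\}.
\]
The sum is a martingale and $\|h\|_\infty\le\|h\|_\cH$. By \eqref{eq:regret}, $E\ip{B}{h}^2\le16D_n(g)^2\|h\|_\cH^2/n$. Writing $u=(u-h)+h$ and minimizing over $h$ gives the second claim.

(ii) Each $U_i$ has mean zero. Suppose $E\ip{U_{i-1}}{h}_\cH^2\le C_0\|h\|_\cH^2$ for all $h$, which is true for $i=1$. In
\[
\ip{U_i}{h}_\cH=\ip{U_{i-1}}{h-h(Z_i)K_{Z_i}}_\cH+\ip{\xi_i}{h}_\cH
\]
the two terms are uncorrelated, because $U_{i-1}$ is centered and independent of $O_i$. Moreover, $\|h-h(z)K_z\|_\cH^2\le\|h\|_\cH^2-h(z)^2$. Hence
\[
E\ip{U_i}{h}_\cH^2\le C_0(\|h\|_\cH^2-\|h\|^2)+C_0\|h\|^2=C_0\|h\|_\cH^2 .
\]
By induction this holds for all $i$, and $h=K_z$ gives $EU_i(z)^2\le C_0$.

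Now write $U_i=(I-T)U_{i-1}+\eta_i$. The $\eta_i$ are martingale differences in $\cH$ with
\[
\ip{\eta_i}{h}_\cH=\ip{\xi_i}{h}_\cH-\{U_{i-1}(Z_i)h(Z_i)-\ip{U_{i-1}}{h}\},
\]
so $E\ip{\eta_i}{h}_\cH^2\le4C_0\|h\|^2$. Since $\ip{\eta}{u}=\ip{\eta}{Tu}_\cH$, solving the recursion gives
\[
\ip{U}{u}=\frac1n\sum_{i=1}^{n-1}\Big\langle\eta_i,\ T\sum_{l=0}^{n-i-1}(I-T)^lu\Big\rangle_\cH .
\]
In $L^2$ the second argument equals $\{I-(I-T)^{n-i}\}u$, and $0\le T\le I$. Therefore
\[
E\ip{U}{u}^2\le4C_0n^{-1}\|\{I-(I-T)^n\}u\|^2\le4C_0\|u\|^2/n .
\]
Summing the first inequality over an eigenbasis of $T$, and using $1-(1-\lambda)^n\le\min(1,n\lambda)$, gives $E\|U\|^2\le4C_0v_n$.

\subsection*{An approximation lemma}

Fix a group size $N\ge1$. For $l=(l_1,\ldots,l_N)$ put $|l|=\sum_jl_j$. Say that a function has level $l$ if, for each $a$ and on each product of dyadic cubes of sides $2^{-l_j}$, it is a polynomial of degree at most $2\bar Nd$ in each member's covariates. The following is a form of the sparse grid bound of Smolyak (1963).

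\begin{lemma}\label{lem:approx}
Suppose $u=\sum_lu_l$, where $u_l$ has level $l$ and $\|u_l\|_\infty\le\beta2^{-\rho d|l|}$ for some $\rho>0$. Then $D_n^*(u)\le C\beta n^{-\rho}(\log n)^C$ if $\rho\le1/2$, and $D_n^*(u)\le C\beta n^{-1/2}$ if $\rho>1/2$.
\end{lemma}

\noindent\emph{Proof.} There are $2^{d|l|}$ boxes at level $l$. On each, the coefficients of $u_l$ in the rescaled monomials are at most $C\|u_l\|_\infty$. Thus $\|u_l\|_{\cH^*}\le C(|l|+2)^N2^{d|l|/2}\|u_l\|_\infty$. Since $D_n^*(u_l)\le\min(\|u_l\|_\infty,n^{-1/2}\|u_l\|_{\cH^*})$,
\[
D_n^*(u)\le C\beta\sum_{j\ge0}(j+2)^{2N}2^{-\rho dj}\min(1,2^{dj/2}n^{-1/2}).
\]
Splitting the sum at $2^{dj}=n$ proves the lemma.

\medskip
Differences of piecewise Taylor polynomials at successive levels supply such expansions. A $t$-H\"older function of $Nd$ variables, $0<t\le Nd$, has one with $\rho=t/(Nd)$, using only levels with equal coordinates. Multiplying the expansions of $N$ functions, each $s$-H\"older in one member's covariates with $0<s\le d$, gives one for their product with $\rho=s/d$. In that case $\beta$ is at most $C$ times the product of the H\"older norms.

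\subsection*{Proof of Proposition \ref{prop:ker}}

By \eqref{eq:kernel} and the eigenvalue inequality for a perturbation of rank $R$,
\begin{equation}\label{eq:pilot}
D_n(u)\le C\min\{D_n^*(u),\ \|u-\tilde u_r\|+n^{-1/2}\}\quad\text{for all }r,\qquad v_n\le v_n^*+R/n .
\end{equation}
Density of $\cH^*$ gives $D_n^*(u)\to0$ for every $u\in L^2$, and dominated convergence gives $v_n^*\to0$. This proves the claim about $\epsilon_n$.

Condition on the pilots. By Lemma \ref{lem:sgd}, $\gamma=\hat\omega-\omega=B_1+U_1$ and $\delta=\hat m-m=B_2+U_2$, and the two pairs are independent. The score \eqref{eq:score} minus $\psi+\varphi$ equals
\begin{equation}\label{eq:decomp}
\{\cL\delta(X)-\omega(Z)\delta(Z)\}+\gamma(Z)\{W-m(Z)\}-\gamma(Z)\delta(Z).
\end{equation}
Write this as $\Lambda-B_1(Z)B_2(Z)$, using $\gamma\delta=B_1B_2+U_1\delta+B_1U_2$. Given the training folds, the first two terms of \eqref{eq:decomp} have mean zero and second moments at most $C\|\delta\|^2$ and $C\|\gamma\|^2$. By independence and the pointwise bound in Lemma \ref{lem:sgd}(ii),
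\[
E\|U_1\delta\|^2\le CE\|\delta\|^2,\qquad E\|B_1U_2\|^2\le CE\|B_1\|^2 .
\]
Hence $E\Lambda^2\le C\epsilon_n^2$. The mean of $\Lambda$ given the training folds is $-\ip{U_1}{\delta}-\ip{B_1}{U_2}$, whose second moment is at most $C\epsilon_n^2/n$ by Lemma \ref{lem:sgd}. Thus $E(\Pn\Lambda)^2\le C\epsilon_n^2/n$. Also $E\Pn|B_1B_2|\le4D_n(\omega)D_n(m)$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:oracle}.

If $D_n(\omega)D_n(m)=o_p(k^{-1/2})$, the conditional Markov inequality and averaging over rotations give asymptotic linearity. The empirical mean square of \eqref{eq:decomp} is at most $2\Pn\Lambda^2+2n(\Pn|B_1B_2|)^2=o_p(1)$, so $\hat\sigma^2$ is consistent. It remains to check the four conditions.

(a) By \eqref{eq:pilot}, one factor is $O_p(n^{-1/2})$ and the other is $o(1)$.

(b) By \eqref{eq:pilot}, $D_n(\omega)\le C\{\min(\|\tilde\omega-\omega\|,\epsilon_n)+n^{-1/2}\}$, and similarly for $m$. The product is at most $C(\|\tilde\omega-\omega\|\,\|\tilde m-m\|+\epsilon_nn^{-1/2}+n^{-1})$.

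(c) Density of $\cH^*$ makes $T^*$ injective. In its eigenbasis, $D_n^*(u)^2=\sum_lu_l^2/(1+n\lambda_l^*)$. If $u=(T^*)^{r/2}g$, then
\[
n^rD_n^*(u)^2=\sum_lg_l^2\frac{(n\lambda_l^*)^r}{1+n\lambda_l^*},
\]
which is bounded for $r=1$ and tends to zero for $r<1$. We may decrease the exponents until $r_1+r_2=1$, and then at least one is below $1$.

(d) Treat each group size separately and add the bounds. We may assume $s\le d$ and $t\le\bar Nd$. If $t>0$, Lemma \ref{lem:approx} applies to $m$ with $\rho=t/(\bar Nd)$. On the closure of the relevant range of $(g_1,\ldots,g_N)$, the function $1/F_a$ agrees with a smooth periodic function. Its Fourier series represents $1/f(a|x)$ as a sum of products $\prod_j\exp\{\mathrm i\tau_jg_j(x_j)\}$. The coefficients decay faster than any power of $|\tau|$, while the H\"older norms of the factors grow polynomially. So if $s>0$, Lemma \ref{lem:approx} applies to $\omega$ with $\rho=s/d$. When both exponents are positive and their sum exceeds $1/2$, the product $D_n^*(\omega)D_n^*(m)$ is $o(n^{-1/2})$. When one is zero, the other exceeds $1/2$, and the argument for (a) applies.

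\subsection*{Proof of Proposition \ref{prop:prod}}

Decrease the smoothness indices if necessary so that $s,\nu\le d/2$ and $t\le Nd/2$. Put $t'=\min(t,d/2)$ and $\theta'=\{s+\min(t',\nu+t/N)\}/d$. Because $s,t>0$, we have $\theta'>1/2$ if the original $\theta$ exceeds $1/2$, and $\theta'=\theta$ otherwise. It suffices to treat one rotation. All bounds below are uniform over the class.

\emph{Step 1: the regression.} Let $h=2^{-J}$, and call a pair consisting of a treatment vector and a cube a cell. Each cell has probability of order $h^{Nd}$, and within it the density of $X$ is bounded above and below by constant multiples of the uniform density. Since $nh^{Nd}\ge\log^2n$, Bernstein's inequality and a union bound show that, with probability tending to one, in every cell both the count and all eigenvalues of the Gram matrix of rescaled monomials are of order $nh^{Nd}$. Condition on values of $Z$ in the regression fold for which this holds.

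Write $\hat m=\bar m+V$, where $\bar m$ is the conditional mean, and let $b=\bar m-m$. The fit reproduces the Taylor polynomial of $m$ in each cell and is a bounded operator in supremum norm. Hence $\|b\|_\infty\le Ch^t$. The function $V$ is centered and independent across cells, with $\sup_zEV(z)^2\le C/(nh^{Nd})$. The Cauchy--Schwarz inequality within each cell then gives
\begin{equation}\label{eq:V}
E\ip{V}{u}^2\le C\|u\|^2/n .
\end{equation}
In particular $\delta=\hat m-m$ satisfies $\sup_zE\delta(z)^2\to0$.

\emph{Step 2: the weights.} Let $P_j$ be the law of $Z_j=(A_j,X_j)$, and let a subscript $j$ denote quantities computed from $P_j$ and $K^0$. By (S1) and (S3), the law of $Z$ has density $r\le L$ with respect to $\prod_jP_j$. Each $w_j$ is bounded by $L$ and is $s$-H\"older, so Lemma \ref{lem:approx} with $N=1$ gives
\begin{equation}\label{eq:Dw}
D_{n,j}(w_j)\le Cn^{-s/d}(\log n)^C .
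\end{equation}
The terms of $K^0$ with $l\le l_0$ have total rank at most $C2^{l_0d}$, and the rest have total trace at most $1/(l_0+2)$. Taking $2^{l_0d}$ of order $n^{1/2}$ shows that $v_{n,j}\le C/\log n$. By Lemma \ref{lem:sgd}, $E\|\hat w_j-w_j\|_j^2\to0$. Next,
\[
\gamma=\hat\omega-\omega=q\sum_{j=1}^N(\hat w_j-w_j)\Pi_j,\qquad \Pi_j=\prod_{i<j}\hat w_i\prod_{i>j}w_i .
\]
The factors involve different members and are fitted on independent folds. Thus $E\int\Pi_j^2\prod_{i\ne j}dP_i\le C$ and $E\|\gamma\|^2\to0$.

\emph{Step 3: reduction to the bias.} By Steps 1 and 2 and the independence of $\gamma$ and $\delta$, the second moment of \eqref{eq:decomp} tends to zero. This gives consistency of $\hat\sigma^2$. It also shows that the average of \eqref{eq:decomp} over the evaluation fold is $-\ip{\gamma}{\delta}+o_p(n^{-1/2})$. By \eqref{eq:V}, $\ip{\gamma}{V}=o_p(n^{-1/2})$. The remaining term is
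\begin{equation}\label{eq:tele}
\ip{\gamma}{b}=\sum_{j=1}^N\int\Pi_j(z_{-j})\,\ip{\hat w_j-w_j}{u_{z_{-j}}}_j\prod_{i\ne j}dP_i(z_i),
\end{equation}
where $u_{z_{-j}}$ is $qbr$, regarded as a function of $z_j$ with $z_{-j}$ fixed.

\emph{Step 4: approximation of the sections.} Fix $j$ and $z_{-j}$, and write $u=u_{z_{-j}}$. Then $\|u\|_\infty\le Ch^t$. We claim that
\begin{equation}\label{eq:Du}
D_{n,j}(u)\le C(\log n)^C\big(n^{-t'/d}+h^tn^{-\nu/d}\big).
\end{equation}
For $\nu=0$ this follows from $D_{n,j}(u)\le\|u\|_\infty$. For $\nu>0$, let $m^{(l)}$ and $r^{(l)}$ be the piecewise Taylor approximations, on cubes of side $2^{-l}$, of the sections of $m$ and $r$. Define $u^{(l)}=0$ for $l<J$ and
\[
u^{(l)}=q\{\bar m-m^{(l)}\}r^{(l)}\qquad(l\ge J).
\]
The section of $\bar m$ is polynomial on cubes of side $2^{-J}$, so $u^{(l)}$ has level $l$. For $l\ge J$,
\[
u-u^{(l)}=qb\{r-r^{(l)}\}+q\{m^{(l)}-m\}r^{(l)},
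\]
and for $l<J$ we have $h^t\le2^{-lt}$. Therefore, for every $l\ge0$,
\[
\|u-u^{(l)}\|_\infty\le C(2^{-lt'}+h^t2^{-l\nu}).
\]
The increments $u^{(l)}-u^{(l-1)}$ obey the same bound and sum to $u$. Split each increment into two multiples of itself, one bounded by each term. Lemma \ref{lem:approx}, applied to the two resulting series, proves \eqref{eq:Du}.

\emph{Step 5: conclusion.} The sections do not depend on the folds used for the weights. Lemma \ref{lem:sgd} therefore gives
\[
E\ip{\hat w_j-w_j}{u}_j^2\le C\{D_{n,j}(w_j)^2D_{n,j}(u)^2+h^{2t}/n\}.
\]
Apply the Cauchy--Schwarz inequality in \eqref{eq:tele}, and use \eqref{eq:Dw}, \eqref{eq:Du} and $h\le C(\log^2n/n)^{1/(Nd)}$. The result is
\[
E|\ip{\gamma}{b}|\le Cn^{-\theta'}(\log n)^C+Ch^tn^{-1/2}.
\]
The last term is $o(n^{-1/2})$, which completes the proof.

\subsection*{Proof of Proposition \ref{prop:comb}}

Given the pilots, $S_1$ and $S_2$ are norms of averages of independent elements of $\cH^*$. These have bounded second moments and means $T^*(\omega-\tilde\omega)$ and $T^*(m-\tilde m)$. Also $\|T^*u\|_{\cH^*}\le\|u\|$. If either model is correct, then $\min(S_1,S_2)=O_p(n^{-1/2})$. So $\hat\psi^{\rm ker}$ is selected with probability tending to one, and Proposition \ref{prop:ker}(a) applies. If both are wrong, injectivity of $T^*$ shows that both statistics have positive limits. Then $\hat\psi^{\rm prod}$ is selected with probability tending to one, and Proposition \ref{prop:prod} applies.

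\subsection*{Proof of Proposition \ref{prop:lower}}

Two mixtures over random signs are compared, following the method of Robins et al.\ (2009).

\emph{Step 1: construction.} Let $H$ be the least integer such that $M=H^{Nd}\ge k^{2/(1+2\theta)}$. Since $\theta<1/2$, $M/k\to\infty$. Partition the range of $x_1$ into $M$ cubes of side $H^{-N}$, called rows. Partition the range of $x$ into $M$ cubes of side $H^{-1}$, called columns. Attach independent uniform signs to all rows and columns, and let $\varsigma(x)$ and $\tau(x)$ be the signs of the row and column of $x$.

A bump will mean a fixed nonzero smooth function, bounded by one and compactly supported inside the unit cube, which is rescaled into every cube of a grid. Let $\Phi_1(x_1)$ be a bump with integral zero on the grid of side $H^{-N}$. On the grids of side $H^{-1}$, let $\Phi_2(x_{-1})$ be a bump with integral zero, and let $\Psi(x_1)\ge0$ be a bump equal to one on the middle half of each cube. For a small constant $c_0\le 1/2$, put $\zeta=c_0M^{-s/d}\varsigma\Phi_1$ and
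\[
\begin{array}{lll}
\chi=0,& b=c_0M^{-t/d}\varsigma\Phi_1,&\text{if }t\le\nu+t/N,\\[3pt]
\chi=c_0M^{-\nu/d}\varsigma\tau\Phi_1\Phi_2,\quad& b=c_0M^{-t/(Nd)}\tau\Psi\Phi_2,\quad&\text{if }t>\nu+t/N.
\end{array}
\]
The functions $\zeta$, $b$ and $\chi$ have bounded H\"older norms of orders $s$, $t$ and $\nu$. Let $\Delta$ be the product of the amplitudes of $\zeta$ and $b$ in the first case, and of all three functions in the second. Thus $\Delta$ is $c_0^2M^{-\theta}$ or $c_0^3M^{-\theta}$.

Choose $a^*$ and $j^*$ with $c_{j^*}(a^*)\ne0$. For $\vartheta=\pm1$ define a law as follows.
\begin{itemize}
\item $X$ has density $(1+\chi)(1+\zeta/2)$.
\item Given $X$, treatments are independent, $\Pr(A_1=a_1^*|X)=1/(2+\zeta)$, and the other treatments are fair coins.
\item $Y_{j^*}\in\{-1,1\}$ has conditional mean $\vartheta b(X)1(A=a^*)$, and the other outcomes are zero.
\end{itemize}
Because $\Phi_1$ and $\Phi_2$ integrate to zero, the probability of each intersection of a row and a column equals its volume. The marginal density of $X_1$ is $1+\zeta/2$. For $j\ge2$, the marginal density $p_j$ is an average of sections of $1+\chi$, so it is $\nu$-H\"older and lies in $[1/2,3/2]$. Hence $r=(1+\chi)/\prod_{j\ge2}p_j$ is $\nu$-H\"older, and all these laws belong to $\cP(s,t,\nu)$ when $L$ is large enough.

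\emph{Step 2: separation.} The effect is
\[
\psi=\vartheta c_{j^*}(a^*)\int(1+\chi)(1+\zeta/2)\,b\,dx .
\]
In the first case the integral equals $(\Delta/2)\int\Phi_1^2$. In the second, $\int b=\int\zeta b=0$ and
\[
\tfrac12\int\chi\zeta b=\tfrac12\Delta\int\Phi_1^2\Psi\Phi_2^2\ge c\Delta .
\]
The remaining term $\int\chi b$ is a sum over rows with independent signs and coefficients of size $O(\Delta M^{s/d-1})$. It is therefore $O_p(\Delta M^{s/d-1/2})=o_p(\Delta)$, since $s<d/2$. In both cases, $\vartheta\psi/c_{j^*}(a^*)\ge c\Delta$ with prior probability tending to one.

\emph{Step 3: distance between the mixtures.} The row and column labels of the $k$ groups have a law which depends on neither $\vartheta$ nor the signs. Condition on these labels, and join two groups if they share a row or a column. Different connected components involve different signs, so they are independent under each mixture.

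As reference measure for a group, take $x$ uniform on its intersection of row and column, and fair coins for the treatments and for $y=Y_{j^*}$. The density of a group is then
\[
\{1+\chi(x)\}\,\{1+1(a_1\ne a_1^*)\zeta(x)\}\,\{1+\vartheta y\,1(a=a^*)b(x)\}.
\]
At most one of the last two factors differs from one. So this density is at least $1/4$ and expands into at most four monomials. For a component with $\ell$ groups, let $Q_\vartheta$ be the product of these densities averaged over the signs. Then $Q_\vartheta\ge4^{-\ell}$, and only monomials with an odd number of factors $b$ contribute to $Q_1-Q_{-1}$.

A monomial has nonzero average only if every sign appears to an even power. In the first case, an odd number of factors $b$ then forces an odd number of factors $\zeta$. In the second case, the column signs force an odd number of factors $\chi$, and the row signs in turn force an odd number of factors $\zeta$. Every contributing monomial is therefore at most $\Delta$ in absolute value. None exists when $\ell=1$, because a single group cannot supply both $\zeta$ and $b$. The squared Hellinger distance for the component is consequently zero for $\ell=1$, and otherwise at most
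\[
\int\frac{(Q_1-Q_{-1})^2}{Q_1+Q_{-1}}\le\frac{(2\cdot4^\ell\Delta)^2}{2\cdot4^{-\ell}}=2\cdot64^\ell\Delta^2 .
\]

Given the labels of one group, another is joined to it with probability at most $2/M$. Counting spanning trees, the expected number of components of size $\ell$ is at most
\[
\binom k\ell\ell^{\ell-2}(2/M)^{\ell-1}\le e^\ell k(2k/M)^{\ell-1}.
\]
Squared Hellinger distance is subadditive over independent components, and $k/M\to0$. For large $k$, the squared distance between the two mixtures is thus at most
\[
2\Delta^2k\sum_{\ell\ge2}(64e)^\ell(2k/M)^{\ell-1}\le C\Delta^2k^2/M\le Cc_0^4 .
\]
Choose $c_0$ so that the total variation distance is at most $1/2$. Any test of $\vartheta$ then has average error probability at least $1/4$. By Step 2, the sign of $\hat\psi/c_{j^*}(a^*)$ recovers $\vartheta$ whenever $|\hat\psi-\psi|<c\Delta$, apart from an event of vanishing prior probability. Since $\Delta$ is of order $k^{-2\theta/(1+2\theta)}$, the proposition follows.

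\end{document}
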